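# Noise-Free Arrays Attain the Worst-Case Complexity of FDLS for ToA Localization and Synchronization in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FDLS algorithm of Gur, Amar and Sabach estimates the position and clock offset of a source from times of arrival. Its bounded runs that avoid the sensors are known to converge to critical points. We determine how far this guarantee can be improved to a rate that is uniform over arrays. We measure criticality by the square root of the decrease, per sensor, that is available in the FDLS sub-problem. Suppose that the sensors, the non-negative measurements and the iterates are bounded, and that the sub-problems are uniformly strongly convex. Then $O(\epsilon^{-(2-1/n)})$ outer iterations reach accuracy $\epsilon$ in $\mathbb R^n$, $n\ge2$, for any number of sensors. For $n=2,3$ we prove a matching lower bound with noise-free measurements and $O(\epsilon^{-1}\log\epsilon^{-1})$ sensors. It holds for every starting point in a fixed ball, paired with its natural dual vector. The main tool is a universality theorem: in these dimensions, noise-free objectives locally reproduce the gradient of every sufficiently small smooth function, with error $O(\log N/N)$ for $N$ sensors.

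**Keywords:** Time-of-Arrival; joint localization and synchronization; iteration complexity; lower bounds; quantitative Sard theorem

## 1 Introduction

In asynchronous Time-of-Arrival (ToA) localization, $N$ sensors at distinct known positions $p_i\in\mathbb R^n$ record the times $t_i$ at which a signal reaches them. The source position $s$ and its clock offset $T$ are unknown. For unit propagation speed and independent, identically distributed Gaussian errors, the maximum-likelihood problem is

$$\min_{s\in\mathbb R^n,\,T\in\mathbb R}\ F(s,T)\equiv\frac12\sum_{i=1}^N\big(\|s-p_i\|+T-t_i\big)^2. \tag{1}$$

Gur, Amar and Sabach [15] proposed the Fast Dual Localization and Synchronization (FDLS) algorithm for Problem (1). It eliminates $T$, majorizes the remaining function by a convex one, and minimizes the majorant approximately through its dual. Their theorem states that a bounded run which eventually keeps away from the sensors converges to a critical point. It gives no rate.

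Summing the decreases of the objective leads to the usual bound of order $\epsilon^{-2}$, which is tight for general difference-of-convex problems [1]. Such tightness results rely on the freedom to design the objective. In Problem (1) one can only choose the sensors and their readings, and without noise one can only choose the geometry. In the other direction, the objective can have a kink at every sensor, so estimates for smooth functions do not apply.

Our contributions are the following.

1. **Universality.** For $n=2,3$, the gradient of any sufficiently small smooth function is reproduced on a fixed ball by a noise-free instance of Problem (1), up to $O(\log N/N)$ (Theorem 1).

2. **A lower bound.** There are noise-free instances, depending on $\epsilon$, on which FDLS needs $\Omega(\epsilon^{-3/2})$ outer iterations in the plane and $\Omega(\epsilon^{-5/3})$ in space (Theorem 2). The starting point is arbitrary in a fixed ball. The initial dual vector is the natural one, or any feasible one if the initial number of inner steps is a large enough constant.

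3. **A matching upper bound.** For bounded data with $t_i\ge0$, bounded iterates and uniformly strongly convex sub-problems, $O(\epsilon^{-(2-1/n)})$ outer iterations bring the criticality measure (6) below $\epsilon$, in every dimension $n\ge2$ (Theorem 3). The same theorem shows that the number of sensors in our examples is optimal up to a factor $\epsilon^{-o(1)}$.

Section 2 recalls FDLS, Section 3 constructs the arrays, and Section 4 proves the complexity bounds. Section 5 discusses earlier work. The proofs of Lemmas 1 and 2 and of Propositions 1 and 2 are in the appendices.

## 2 Problem Formulation

Let $B_\rho$ be the closed ball of radius $\rho$ about the origin. For $\rho\ge1$, the data are *$\rho$-bounded* if $p_i\in B_\rho$ and $0\le t_i\le\rho$ for all $i$. They are *noise-free* if $t_i=\|s^\star-p_i\|$ for some source $s^\star$. Positive constants $c,C$ may change from line to line. They may depend on $n$, $\rho$ and other fixed parameters, but never on $N$, the data or $\epsilon$.

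Put $d_i(s)=\|s-p_i\|$, and let $D,\bar p,\bar t$ be the averages of the $d_i$, the $p_i$ and the $t_i$. The objective per sensor is

$$f(s)\equiv\frac1N\min_TF(s,T)=\frac12\|s\|^2-\bar p^Ts+\frac1N\sum_i(\bar t-t_i)d_i(s)-\frac12D(s)^2+\text{const}. \tag{2}$$

With the convention $\nabla d_i(p_i)=0$, we write at every point

$$\nabla f(s)=s-\bar p+\frac1N\sum_i\big(\bar t-t_i-D(s)\big)\nabla d_i(s). \tag{3}$$

Set $v_i(s)=-u_i(s)=\nabla d_i(s)$ if $s\ne p_i$, and $u_i(s)=v_i(s)=e_1$ otherwise. Divided by $N$, the majorant that FDLS builds at $s$ is

$$Q_s(x)=f(x)+\frac1N\sum_it_i\big(d_i(x)+u_i^T(x-p_i)\big)+\frac1{N^2}\sum_{i<j}\big(d_i(x)d_j(x)+u_i^T(x-p_i)\,v_j^T(x-p_j)\big). \tag{4}$$

Since $t_i\ge0$, we have $Q_s\ge f$ and $Q_s(s)=f(s)$. Substituting (2) gives

$$Q_s=q_s+\bar tD,\qquad H_s\equiv\nabla^2q_s=I-\nabla D(s)\nabla D(s)^T+O(1/N), \tag{5}$$

where $q_s$ is quadratic and $0\preceq H_s\preceq2I$. The subgradient $\nabla q_s(s)+\bar t\nabla D(s)$ equals $\nabla f(s)$ if $s$ is not a sensor, and differs from it by $O(1/N)$ otherwise.

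We measure criticality by

$$\mathcal G(s)\equiv\big(Q_s(s)-\inf Q_s\big)^{1/2}. \tag{6}$$

Gaps of this kind are used for non-smooth difference-of-convex problems in [1]. Away from the sensors, $\mathcal G(s)=0$ if and only if $\nabla f(s)=0$. To compare the two measures we use

$$\omega(s,\ell)\equiv\frac1N\sum_i\min\{1,\ell/d_i(s)\},\qquad\ell>0, \tag{7}$$

where a term with $d_i(s)=0$ equals $1$.

An iteration of FDLS is as follows. Write $Nq_{s^k}(x)=x^TA^kx-(z^k)^Tx+\text{const}$, and let $s(\zeta)=\frac12(A^k)^{-1}(z^k+\sum_i\zeta_i)$. The dual sub-problem is to minimize

$$\Phi_k(\zeta)=s(\zeta)^TA^ks(\zeta)-\sum_i\zeta_i^Tp_i\quad\text{subject to}\quad\|\zeta_i\|\le\bar t\ \text{ for all } i.$$

Starting at $\zeta^k$, FDLS performs

$$m_k=m_0+2^{\lfloor k/r\rfloor}-1 \tag{8}$$

accelerated projected gradient steps with step size $2\lambda_{\min}(A^k)/N$, where $m_0,r\ge1$ are fixed integers. The result is $\zeta^{k+1}$, and $s^{k+1}=s(\zeta^{k+1})$. We write $|\zeta|=\|\zeta\|/\sqrt N$.

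**Lemma 1.** *Suppose $H_{s^k}\succeq\beta I$ with $\beta>0$. Let $\hat s^k$ minimize $Q_{s^k}$ and let $\hat\zeta^k$ solve the dual. Then $\hat\zeta_i^k=\bar tu_i(\hat s^k)$ whenever $p_i\ne\hat s^k$, and*

$$\|s^{k+1}-\hat s^k\|\le\frac{2|\zeta^k-\hat\zeta^k|}{\beta(m_k+1)},\qquad|\zeta^{k+1}-\hat\zeta^k|\le3^{m_k}|\zeta^k-\hat\zeta^k|. \tag{9}$$

If $\zeta^k$ is feasible, as it is for all $k\ge1$, then $|\zeta^k-\hat\zeta^k|\le2\bar t$.

**Lemma 2.** *There is $C_0=C_0(\rho)$ such that, for $\rho$-bounded data, $s\in B_\rho$ and $0<\ell\le2\rho$,*

$$\mathcal G(s)^2\ge\ell\big(\|\nabla f(s)\|-C_0\,\omega(s,\ell)\big). \tag{10}$$

## 3 The Noise-Free Arrays

Let $g=\sum_{j\ge0}g_j$ be the inhomogeneous Littlewood–Paley decomposition of $g$. The Besov space $B^\sigma_{\infty,1}(\mathbb R^n)$ has norm $\sum_j2^{j\sigma}\|g_j\|_\infty$. We put $X=B^0_{\infty,1}$ and $Y=B^{n+1}_{\infty,1}$, and use the following standard facts [3, Chapter 2], [21, Section 2.8].

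- **(B1)** The inclusions $X\subset C_b$ and $C_b^{n+2}\subset Y\subset C_b^{n+1}$ are continuous. Multiplication is bounded from $Y\times Y$ to $Y$ and from $C_b^1\times X$ to $X$. Each dilation is bounded on $Y$.
- **(B2)** A Fourier multiplier whose derivatives of order $j$ are $O((1+\|\xi\|)^{\tau-j})$, for all $j$, is bounded from $B^\sigma_{\infty,1}$ to $B^{\sigma-\tau}_{\infty,1}$.
- **(B3)** $\|g_j\|_\infty+2^{-j}\|\nabla g_j\|_\infty\le C2^{-j(n+1/2)}\|g\|_{C^{n,1/2}}$.

Put $\varepsilon_N=(\log N)/N$.

**Theorem 1 (Universality).** *Let $n\in\{2,3\}$. There are a point $s^\star$ and constants $\rho_0\in(0,1)$ and $c_1,C_1>0$ with the following property. For every $g$ with $\|g\|_Y\le c_1$ and every $N\ge2$, there are $N$ distinct sensors whose noise-free data for the source $s^\star$ are $8$-bounded and satisfy*

$$\|\nabla f-\nabla g\|\le C_1\varepsilon_N\quad\text{on }B_{\rho_0}. \tag{11}$$

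*Moreover, there is a convex $C^2$ function $\bar D$ on $B_{\rho_0}$ such that, on this ball and for all $\ell>0$,*

$$\|\nabla D-\nabla\bar D\|\le C_1\varepsilon_N,\quad\|\nabla\bar D\|\le\tfrac12,\quad\|\nabla^2\bar D\|\le C_1,\quad\omega(\cdot,\ell)\le C_1(\ell+\varepsilon_N). \tag{12}$$

We first realize $g$ exactly by a continuous distribution of sensors, and then round that distribution to $N$ points.

### 3.1 Finding a Continuous Array

For a measure $\mu$ of total mass $\mathfrak m$, the analogue of (2) is

$$f_\mu(s)=\frac1{2\mathfrak m}\int E(s,p)^2d\mu(p)-\frac1{2\mathfrak m^2}\Big(\int E(s,p)\,d\mu(p)\Big)^2,$$

where $E(s,p)=\|s-p\|+2-\|s^\star-p\|$. The constant $2$ does not affect $f_\mu$.

**Step 1: an ambiguous array with a small cloud.** Let $w_0,\dots,w_n$ be unit vectors forming a regular simplex. Thus $\sum_jw_j=0$ and $\sum_jw_jw_j^T=\frac{n+1}nI$. Set

$$s^\star=3w_0,\qquad a_j=\frac{5\,w_j}{2(2+w_j^Ts^\star)}.$$

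Then $\frac12\le\|a_j\|\le5$ and $\|s^\star-a_j\|=\|a_j\|+2$. For sensors at the $a_j$ alone, the origin is a second exact solution.

Let $\lambda>0$ be small and let $b$ be a density supported in $B_5$. Define $\mu$ by

$$\int\phi\,d\mu=\frac1{n+1}\sum_j\phi(a_j)+\lambda\int\phi(\lambda y)b(y)\,dy,$$

so that $\mathfrak m=1+\lambda\int b$. Define $\sigma_1,\sigma_2,\sigma_3$ on $B_7$ by

$$\frac1{n+1}\sum_jE(\lambda x,a_j)=\lambda^2\sigma_1(x),\qquad\frac1{2(n+1)}\sum_jE(\lambda x,a_j)^2=\frac{\lambda^2\|x\|^2}{2n}+\lambda^3\sigma_2(x),$$

$$E(\lambda x,\lambda y)=\lambda\|x-y\|-1-\lambda\sigma_3(y).$$

By Taylor's theorem, these functions are jointly smooth in their argument and in $\lambda$, up to $\lambda=0$. At $\lambda=0$, the function $\sigma_1$ is a convex quadratic.

Put $Ub=\|\cdot\|*b$, $W=\sigma_1+Ub$ and $\mathfrak m'=\int(1+\lambda\sigma_3)b$. Then $\int E(\lambda x,p)\,d\mu=\lambda^2W(x)-\lambda\mathfrak m'$. Expanding the squares gives

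$$\lambda^{-2}\mathfrak m\,f_\mu(\lambda x)=\frac{\|x\|^2}{2n}-Ub(x)+\lambda\mathcal N(b)(x)+\text{const}, \tag{13}$$

where

$$\mathcal N(b)=\sigma_2+\tfrac12\|\cdot\|^2*b-U(\sigma_3b)+\frac{2\mathfrak m'W-\lambda W^2}{2\mathfrak m}. \tag{14}$$

We use these formulas for signed $b$ as well.

**Step 2: cancelling the quadratic term.** Let $\nu$ be the uniform probability measure on the sphere of radius $3$ in $\mathbb R^3$, projected to the plane if $n=2$. By Archimedes' theorem, $w^Ty$ is uniform on $[-3,3]$ under $\nu$ for every unit vector $w$. Hence

$$\int|w^T(x-y)|\,d\nu(y)=\frac{(w^Tx)^2+9}6,\qquad x\in B_3.$$

Averaging over $w$ shows that $U\nu=c\|x\|^2+\text{const}$ on $B_3$.

Convolve $\nu$ with a smooth non-negative radial function that is positive exactly in the interior of $B_2$, and multiply by a suitable constant. We obtain a smooth $b_0\ge0$, supported in $B_5$, with

$$Ub_0=\frac{\|x\|^2}{2n}+\text{const}\quad\text{on }B_1.$$

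It is positive for $\|y\|<5$ if $n=2$, and for $1<\|y\|<5$ if $n=3$.

**Step 3: a local right inverse of $U$.** We construct $\rho_1\in(0,1]$ and a bounded linear map $S:Y\to X$ such that $S\phi$ is supported in $B_3$ and $US\phi=\phi$ on $B_{\rho_1}$. Let $\psi$ be a smooth cutoff equal to $1$ on $B_2$ and supported in $B_3$.

For $n=3$ we have $\Delta^2\|\cdot\|=-8\pi\delta_0$. We take $S\phi=-\frac1{8\pi}\Delta^2(\psi\phi)$ and $\rho_1=1$.

For $n=2$ and compactly supported $v\in Y$, put $Pv=-\frac1{4\pi^2}\Delta^2(\|\cdot\|^{-1}*v)$. Outside the support of $v$ it equals $-\frac9{4\pi^2}\|\cdot\|^{-5}*v$. Since $\Delta\|\cdot\|=\|\cdot\|^{-1}$, and the latter kernel has Fourier transform $2\pi/\|\xi\|$, integration by parts gives $UPv=v$.

Suppose $v$ is supported in $B_{2\rho_1}$, where $\rho_1\le\frac12$. The formula outside the support shows that $\mathcal Ev\equiv U((1-\psi)Pv)$ satisfies

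$$\|\mathcal Ev\|_{C^4(B_1)}\le C\rho_1^2\|v\|_\infty,$$

and it also defines $\mathcal Ev$ for merely continuous $v$. Fix $\rho_1$ with $C\rho_1^2\le\frac12$. Let $0\le\psi_1\le1$ be a smooth cutoff equal to $1$ on $B_{\rho_1}$ and supported in $B_{2\rho_1}$.

By contraction in the supremum norm, the equation $v=\psi_1(\phi+\mathcal Ev)$ has a unique solution. By (B1), $\|v\|_Y\le C\|\phi\|_Y$. Set $S\phi=\psi Pv$. Then $US\phi=v-\mathcal Ev=\phi$ on $B_{\rho_1}$. The map $S$ is bounded by (B1) and (B2), because in $\psi Pv$ we may replace $\|\cdot\|^{-1}$ by a smooth truncation, whose Fourier transform has order $-1$.

**Step 4: the fixed point.** Let $\chi$ be a smooth cutoff equal to $1$ on $B_6$ and supported in $B_7$. A smooth truncation of $\|\cdot\|$ has Fourier transform of order $-n-1$. Hence $\|\chi Ub\|_Y\le C\|b\|_X$ for $b$ supported in $B_5$. By (B1), the map $b\mapsto\chi^2\mathcal N(b)\in Y$ is bounded and Lipschitz on

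$$\{b\in X:\ \operatorname{supp}b\subset B_5,\ \|b-b_0\|_X\le1\},$$

uniformly for small $\lambda$. Let $\|\tilde g\|_Y\le\lambda^3$. For small $\lambda$, Banach's fixed-point theorem yields a solution of

$$b=b_0+S\big(\lambda\chi^2\mathcal N(b)-\mathfrak m\tilde g\big) \tag{15}$$

with $\|b-b_0\|_X\le C\lambda$. Applying $U$ to (15) and substituting into (13), we get

$$f_\mu(\lambda x)=\lambda^2\tilde g(x)+\text{const},\qquad x\in B_{\rho_1}.$$

**Step 5: non-negativity.** The difference $b-b_0$ is $O(\lambda)$ and supported in $B_3$. For $n=2$, the function $b_0$ is positive on $B_3$, so $b\ge0$ for small $\lambda$.

For $n=3$, the function $b_0$ vanishes on $B_1$. There positivity comes from the term $W^2$, which was produced by eliminating the clock offset. The functions $\sigma_1$, $\sigma_2$ and $\|\cdot\|^2*b$ are biharmonic, and $\Delta^2W=-8\pi b$. Moreover,

$$\tfrac12\Delta^2(W^2)=W\Delta^2W+J,\qquad J\equiv(\Delta W)^2+2\|\nabla^2W\|_F^2+4\nabla W^T\nabla\Delta W.$$

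Therefore, in the interior of $B_2$, equation (15) reads

$$\Big(1+\lambda\sigma_3-\lambda\frac{\mathfrak m'-\lambda W}{\mathfrak m}\Big)b=b_0+\frac{\lambda^2J}{8\pi\mathfrak m}+\frac{\mathfrak m\,\Delta^2\tilde g}{8\pi}.$$

The bracket is $1+O(\lambda)$, and the last term is $O(\lambda^3)$. As $\lambda\to0$, the function $W$ converges in $C^3(B_2)$, uniformly in $\tilde g$, to a fixed smooth function. On $B_1$ this limit is a quadratic with Laplacian at least $1$.

Hence there is $\rho_2\in(1,2)$, independent of $\lambda$, such that $J\ge\frac12$ on $B_{\rho_2}$ for small $\lambda$. Thus $b>0$ on $B_{\rho_2}$. For $\rho_2\le\|y\|\le3$ we have $b_0\ge c$, so $b>0$ there as well.

We now fix $\lambda$ and put $\rho_0=\lambda\rho_1$. Choose $c_1$ so that $\|g\|_Y\le c_1$ implies $\|\tilde g\|_Y\le\lambda^3$ for $\tilde g=\lambda^{-2}g(\lambda\,\cdot)$. Normalizing $\mu$ to a probability measure does not change $f_\mu$. Since $b$ is bounded, on $B_{\rho_0}$ we have

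$$\nabla f_\mu=\nabla g,\qquad\int\|s-p\|^{-1}d\mu(p)\le C. \tag{16}$$

The convex function $\bar D(s)=\int\|s-p\|\,d\mu(p)$ equals $\lambda^2W(s/\lambda)/\mathfrak m+\text{const}$. On $B_{\rho_0}$ its Hessian is bounded and its gradient is $O(\lambda)$, hence of norm at most $\frac12$ if $\lambda$ was chosen small enough.

### 3.2 Deriving a Finite Array

Call $\phi:\mathbb R^n\to[-1,1]$ a *test function at $s$* if it is smooth away from $s$ and $\|\nabla^j\phi(p)\|\le\|p-s\|^{-j}$ for $1\le j\le n+1$. The next lemma uses the rounding method of Beck and Fiala [8] on all dyadic scales.

**Lemma 3.** *Let $\mu$ be a probability measure on $B_5$ and let $N\ge2$. There are distinct points $p_1,\dots,p_N$, each within $1/N$ of $\operatorname{supp}\mu$, such that for every $s$ and every test function $\phi$ at $s$,*

$$\Big|\frac1N\sum_i\phi(p_i)-\int\phi\,d\mu\Big|\le\frac CN\Big(\log N+\int\frac{d\mu(p)}{\|p-s\|}\Big).$$

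*Proof.* By moving mass a distance of at most $1/N$, replace $\mu$ with a finite sum $\frac1N\sum_lx_l\delta_{y_l}$, where the $y_l$ are distinct and $x_l\in[0,1]$.

Let $n_*$ be the dimension of the space of polynomials of degree at most $n$. If a cube contains more than $n_*$ fractional weights, some non-zero change of these weights preserves all moments of degree at most $n$. Follow this change until a weight reaches $0$ or $1$, and repeat until at most $n_*$ fractional weights remain in the cube.

Apply this procedure to the dyadic subcubes of $[-8,8)^n$. Begin with the generation whose side lies in $(1/(2N),1/N]$ and proceed to larger cubes. After the first generation, mass has moved by at most $C/N$ in total. Such a move from $p$ changes $\phi$ by at most $C/(N\|p-s\|)$, which accounts for the integral in the bound.

In each later cube $\Pi$, of side $\ell$, at most $2^nn_*$ weights change. The moments are preserved, so Taylor's theorem and $|\phi|\le1$ bound the resulting error by

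$$CN^{-1}\big(1+\operatorname{dist}(s,\Pi)/\ell\big)^{-n-1}.$$

These errors sum to $C/N$ in each of the $O(\log N)$ generations. Finally, round the remaining fractional weights, at most $n_*$ in number, while preserving their integer sum. Exactly $N$ weights now equal $1$. □

*Proof of Theorem 1.* Apply Lemma 3 to the measure of Section 3.1, and set $t_i=\|s^\star-p_i\|$. These data are $8$-bounded.

By (3), $\nabla f(s)$ is a fixed polynomial in $s$ and in the sensor averages of

$$p,\quad\|s^\star-p\|,\quad\|s-p\|,\quad\frac{s-p}{\|s-p\|},\quad\|s^\star-p\|\frac{s-p}{\|s-p\|}.$$

The same polynomial in the $\mu$-averages gives $\nabla f_\mu(s)$. Multiply these functions by a smooth compactly supported cutoff that equals $1$ within distance $\frac12$ of $\operatorname{supp}\mu$ and vanishes near $s^\star$. Their components become bounded multiples of test functions at $s$. Lemma 3 and (16) now give (11) and the first bound in (12).

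The last bound in (12) follows in the same way from $\phi(p)=\ell(\ell^2+\|p-s\|^2)^{-1/2}$, since $\min\{1,\ell/\|p-s\|\}\le\sqrt2\,\phi(p)$ and $\int\phi\,d\mu\le C\ell$. □

For large $N$ there are sensors near every $a_j$. The array then lies in no hyperplane, so it meets the standing assumptions of [15].

## 4 Complexity Analysis of FDLS

Call a symmetric matrix *$\kappa$-conditioned* if its eigenvalues lie in $[1/\kappa,\kappa]$.

**Theorem 2 (Lower bound).** *Let $n\in\{2,3\}$, and fix $m_0$, $r$ and $\kappa\ge1$. There is a ball $B_*$ such that, for every sufficiently small $\epsilon>0$, some array of $N\le C\epsilon^{-1}\log(1/\epsilon)$ sensors with $8$-bounded noise-free data has the following property. Let $s^0\in B_*$, and generate $\{s^k\}$ by any of these methods:*

*(a) FDLS with $\zeta_i^0=\bar tu_i(s^0)$;*

*(b) FDLS with any feasible $\zeta^0$, provided $m_0$ exceeds a threshold depending only on $n,r,\kappa$;*

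*(c) FDLS with exactly solved sub-problems;*

*(d) $s^{k+1}=s^k-M_k\nabla f(s^k)$ with arbitrary $\kappa$-conditioned matrices $M_k$.*

*Then, for all $k\le c\,\epsilon^{-(2-1/n)}$,*

$$\mathcal G(s^k)\ge\epsilon,\qquad\|\nabla f(s^k)\|\ge\epsilon,\qquad s^k\in B_1,\qquad H_{s^k}\succeq\tfrac12I. \tag{17}$$

For the upper bound, fix $\alpha>0$ and put $N_\gamma=\min\{\gamma^{-1},N\gamma^{-\alpha}\}$.

**Theorem 3 (Upper bound).** *Let $n\ge2$ and let the data be $\rho$-bounded. Let $s^0,\dots,s^{\bar k}\in B_\rho$ be generated by FDLS from any $\zeta^0$, with $H_{s^k}\succeq\beta I$ for all $k\le\bar k$ and some $\beta\in(0,1]$. Let $0<\epsilon\le\frac12$. The following hold with $C=C(n,\rho,\alpha)$.*

*(i) The number of $k\le\bar k$ with $\mathcal G(s^k)\ge\epsilon$ is at most*

$$C\epsilon^{-1}N_\epsilon^{1-1/n}+Cr\log\frac r{\beta\epsilon}. \tag{18}$$

*The first term is at most $C\epsilon^{-(2-1/n)}$ for every $N$.*

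*(ii) For $h\ge2$, the number of $k\le\bar k$ with $\|\nabla f(s^k)\|\ge\epsilon$ and $\omega(s^k,\epsilon/h)\le\epsilon/(2C_0)$ is at most $C\log h$ times (18).*

*Remark 1.* (i) By (17), the FDLS runs in Theorem 2(a) and (b) satisfy the hypotheses of Theorem 3. The worst-case order is therefore exactly $\epsilon^{-3/2}$ for $n=2$ and $\epsilon^{-5/3}$ for $n=3$.

(ii) The condition on $\omega$ holds with $h=\max\{2,2C_0/q\}$ at distance at least $q$ from the sensors, which is the situation of [15, Assumption 1]. In our examples it holds with constant $h$, by (12) and the choice of $N$ below. Thus Theorem 3(ii) is also sharp for constant $h$.

(iii) By (18), any family of examples as in Theorem 2 needs $N\ge c_\alpha\epsilon^{-1+\alpha}$ for every $\alpha>0$.

(iv) Under the schedule (8), the examples force $\exp(\Omega(\epsilon^{-(2-1/n)}))$ inner steps.

The proofs rest on two propositions, established in Appendices B and C.

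**Proposition 1 (A long channel).** *Fix $n\ge2$, $\kappa\ge1$ and $\rho_0,c_1>0$. There are a ball $B'$ and constants $c,C$ such that, for every sufficiently small $\epsilon$, there are $g$ with $\|g\|_Y\le c_1$ and a set $\Omega$ with $B'\subset\Omega\subset B_{\rho_0/2}$ satisfying the following.*

*(i) $\epsilon\le\|\nabla g\|\le C\epsilon$ on $\Omega$.*

*(ii) Suppose a sequence starts in $B'$ and, whenever $s^k\in\Omega$, satisfies*

$$s^{k+1}=s^k-M_k\big(\nabla g(s^k)+\xi_k\big) \tag{19}$$

*with $M_k$ $\kappa$-conditioned and $\|\xi_k\|\le c\epsilon$. Then it stays in $\Omega$ for at least $c\,\epsilon^{-(2-1/n)}$ steps.*

**Proposition 2 (Counting near-critical values).** *Let $n\ge2$, let the data be $\rho$-bounded, and let $0<\eta\le\frac12$ and $\gamma\ge\eta$. Suppose $z_1,\dots,z_J\in B_\rho$ satisfy*

$$\mathcal G(z_j)\ge\eta,\qquad\|\nabla f(z_j)\|\le2\gamma,\qquad f(z_{j'})\le f(z_j)-\tfrac12\mathcal G(z_j)^2\quad(j<j').$$

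*Suppose also that either $\gamma=\eta$, or $\|\nabla f(z_j)\|\ge\gamma$ for all $j$. Then*

$$J\le C\gamma^{-1}N_\gamma^{1-1/n}\log(2\gamma/\eta).$$

*Proof of Theorem 2.* Take $\rho_0,c_1,C_1$ from Theorem 1, and increase $\kappa$ so that $\kappa\ge2+8C_1$. Apply Proposition 1 with $4\kappa\epsilon$ in place of $\epsilon$. Apply Theorem 1 to the resulting $g$, with $N=\lceil C_2\epsilon^{-1}\log(1/\epsilon)\rceil$. For small $\epsilon$ we have $\varepsilon_N\le2\epsilon/C_2$. By choosing $C_2$ large, we make each $O(\varepsilon_N)$ term below as small a multiple of $\epsilon$ as required.

Let $s\in\Omega$, and let $\hat s$ minimize $Q_s$. By (5) and (12), $H_s\succeq\frac12I$. By (11), $Q_s$ has a subgradient $\nabla g(s)+O(\varepsilon_N)$ at $s$. Hence $\|\hat s-s\|\le C\epsilon$, and $\hat s\in B_{\rho_0}$.

Every subgradient of $D$ at $\hat s$ is within $1/N$ of $\nabla D(\hat s)$. By (12), the optimality condition at $\hat s$ therefore becomes

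$$0=\nabla g(s)+\tilde H(\hat s-s)+O(\varepsilon_N),\qquad\tilde H=H_s+\bar t\int_0^1\nabla^2\bar D\big(s+\theta(\hat s-s)\big)\,d\theta. \tag{20}$$

The matrices $\tilde H$ and $\tilde H^{-1}$ are $\kappa$-conditioned. Since $\|\nabla g(s)\|\ge4\kappa\epsilon$, we get $\|\hat s-s\|\ge2\epsilon$. Strong convexity gives $\mathcal G(s)^2\ge\frac14\|\hat s-s\|^2\ge\epsilon^2$. Together with (11), this proves (17) at every point of $\Omega$.

It remains to keep the iterates in $\Omega$. Denote the radius of $B'$ by $4c_*$, and let $B_*$ be the concentric ball of radius $c_*$. Methods (c) and (d) have the form (19), by (20) and (11) respectively, so Proposition 1 applies.

For (a) and (b), Lemma 1 gives

$$\|s^{k+1}-\hat s^k\|\le\frac{64}{m_k+1}\quad\text{whenever }s^k\in\Omega. \tag{21}$$

Choose $k_1$, independent of $\epsilon$, with $\sum_{k\ge k_1}64/(m_k+1)\le c_*$. If $m_0$ is large enough we can take $k_1=0$, and this defines the threshold in (b).

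In case (a), we claim that for each $k\le k_1$,

$$\|s^k-s^0\|+|\zeta^k-\zeta^0|\to0\quad\text{as }\epsilon\to0,$$

uniformly in $s^0\in B_*$. This is clear for $k=0$. If it holds for $k$, then $s^k\in B'$ for small $\epsilon$, and $\|\hat s^k-s^0\|\le\ell$ for some positive $\ell\to0$. The formula for $\hat\zeta^k$ in Lemma 1 gives

$$\|\hat\zeta_i^k-\zeta_i^0\|\le2\bar t\min\{1,\ell/d_i(s^0)\}.$$

This also holds when $p_i\in\{s^0,\hat s^k\}$, since the minimum is then $1$. Hence $|\hat\zeta^k-\zeta^0|^2\le C\omega(s^0,\ell)\to0$ by (12), and so $|\zeta^k-\hat\zeta^k|\to0$. The two inequalities in (9) give the claim for $k+1$.

In both cases, choose $k_2=O(\log(1/\epsilon))$ with $k_2\ge k_1$ such that $64\kappa/(m_k+1)\le\epsilon^2$ for $k\ge k_2$. By induction, the iterates stay in $B'$ until step $k_2$, because their total movement after step $k_1$ is at most $c_*+Ck_2\epsilon$. From step $k_2$ on, the error (21) can be absorbed into $\xi_k$ in (19). Proposition 1 completes the proof. □

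*Proof of Theorem 3.* The subgradients of $Q_{s^k}$ on $B_\rho$ are bounded by $C$. For $1\le k<\bar k$, convexity and Lemma 1 give

$$f(s^{k+1})\le Q_{s^k}(s^{k+1})\le f(s^k)-\mathcal G(s^k)^2+C\beta^{-1}2^{-\lfloor k/r\rfloor}.$$

Given $\eta\le\frac12$, choose $1\le k_0\le Cr\log(r/(\beta\eta))$ so that the error terms with $k\ge k_0$ sum to at most $\eta^2/2$. If $k_0\le k<k'\le\bar k$ and $\mathcal G(s^k)\ge\eta$, then

$$f(s^{k'})\le f(s^k)-\tfrac12\mathcal G(s^k)^2.$$

For (i), take $\eta=\epsilon$. For (ii), take $\eta=\epsilon/\sqrt{2h}$; Lemma 2 with $\ell=\epsilon/h$ shows that the counted iterates satisfy $\mathcal G(s^k)\ge\eta$.

Split the counted indices $k\ge k_0$ according to

$$2^j\epsilon\le\max\{\epsilon,\|\nabla f(s^k)\|\}<2^{j+1}\epsilon,\qquad j\ge0.$$

Proposition 2 applies to class $j$ with $\gamma=2^j\epsilon$. Since $N_\gamma\le N_\epsilon$, the class has at most

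$$C2^{-j}\epsilon^{-1}N_\epsilon^{1-1/n}\big(j+\log(2\epsilon/\eta)\big)$$

members. Summing over $j$ and adding $k_0$ proves both statements. □

## 5 Existing Work

The closest results fall into three groups.

**Convergence of localization methods.** Fixed-point schemes for range and pseudorange least squares are studied in [4, 7], and FDLS is analyzed in [15]. Under conditions on the noise and the geometry, related likelihoods are strongly convex near the estimate [17, 18], which yields fast local convergence. We know of no earlier sharp global iteration bound for Problem (1), and of no analogue of Theorem 1. The two-fold ambiguity used in Step 1 of Section 3.1 is classical [2], as is the potential computed in Step 2.

**Complexity over general function classes.** The order $\epsilon^{-2}$ is tight for the difference-of-convex algorithm [1], with refinements in [19], and its exponent is tight for steepest descent [12]. Query complexity in fixed dimension is studied in [11, 14, 16]. These lower bounds use freely designed objectives and do not transfer to Problem (1). Indeed, Theorem 3 shows that, under its hypotheses, FDLS never attains the order $\epsilon^{-2}$.

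**Near-critical values.** Yomdin's quantitative Sard theorem [23, 24] bounds the near-critical values of $C^k$ functions through polynomial approximation. Sobolev versions of Sard's theorem appear in [10]. Proposition 2 follows Yomdin's strategy, with an adaptive partition in the manner of [9]. Its new content is a bound that is uniform in the number and positions of the kinks, and that accounts for the short steps they cause. Proposition 1 adapts the idea of Whitney's example [22] to Peano's curve. Defining a function on a tube and then applying Whitney extension was used to slow gradient descent in [13]. Theorem 1 is what turns such a function into a localization problem.

## 6 Conclusion

Under the boundedness and strong convexity hypotheses of Theorem 3, the worst-case number of outer FDLS iterations needed to reach $\mathcal G<\epsilon$ has order $\epsilon^{-3/2}$ in the plane and $\epsilon^{-5/3}$ in space. Noise-free measurements already attain these orders.

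The arrays are highly clustered and depend on $\epsilon$, so they do not describe typical performance. The lower bound concerns the local methods listed in Theorem 2, and it does not restrict algebraic solvers. We have not proved a matching lower bound for $n\ge4$, or for $N$ much smaller than $1/\epsilon$.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The argument follows [6]. Duality gives $s(\hat\zeta^k)=\hat s^k$. Since $\nabla_i\Phi_k(\zeta)=s(\zeta)-p_i$, the vector $\hat\zeta_i^k$ minimizes $(\hat s^k-p_i)^T\zeta_i$ over its ball. This proves the first statement.

Put $\lambda_k=\lambda_{\min}(A^k)\ge N\beta/2$. The gradient of $\Phi_k$ has Lipschitz constant $L=N/(2\lambda_k)$. By [5, Theorem 4.4], $m$ accelerated steps leave an objective error of at most $2L\|\zeta^k-\hat\zeta^k\|^2/(m+1)^2$. Expanding the quadratic $\Phi_k$ at its constrained minimizer gives

$$\lambda_k\|s^{k+1}-\hat s^k\|^2\le\Phi_k(\zeta^{k+1})-\Phi_k(\hat\zeta^k)\le\frac{N^2|\zeta^k-\hat\zeta^k|^2}{\lambda_k(m_k+1)^2}.$$

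This proves the first inequality in (9).

A projected gradient step is non-expansive and fixes $\hat\zeta^k$. The extrapolation coefficients lie in $[0,1]$. Hence each inner iteration at most triples the largest distance to $\hat\zeta^k$ attained so far, which proves the second inequality. □

*Proof of Lemma 2.* For $\|v\|=\ell$,

$$d_i(s+v)-d_i(s)-\nabla d_i(s)^Tv\le\min\{2\ell,\ \ell^2/(2d_i(s))\}.$$

Also $\omega(s,\ell)\ge\ell/(2\rho)$, and $\omega(s,\ell)\ge1/N$ if $s$ is a sensor. Thus (5) and the remarks following it give

$$Q_s(s+v)\le Q_s(s)+\nabla f(s)^Tv+C_0\ell\,\omega(s,\ell).$$

Choose $v$ with $\nabla f(s)^Tv=-\ell\|\nabla f(s)\|$. □

## B Proof of Proposition 1

We first construct a long path whose distant portions do not come too close to each other.

**Lemma A.** *For each $l\ge0$ there are an integer $L_l\in[3^l,C3^l]$ and a simple lattice path in $[0,L_l]^n$ from $0$ to the opposite corner, of length $\Lambda_l\in[3^{nl},C3^{nl}]$, such that the length of the path between any two of its points $x,y$ is at most $C(1+\|x-y\|)^{n+1/2}$.*

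*Proof.* The unit cubes of $[0,3]^n$ can be ordered so that consecutive cubes share a facet, and so that suitable main diagonals, one in each cube, form a chain from $0$ to $(3,\dots,3)$. This is clear for $n=1$. For the inductive step, run through the three layers forwards, backwards and forwards, letting the new coordinate alternate within each layer. Each layer has an odd number of cubes, so the chain ends on its upper face.

Let $L_0=1$, and take a monotone path along $n$ edges. Put $\Delta_l=\lceil3^{2nl/(2n+1)}\rceil\le3^l$. To obtain level $l+1$, replace the $3^n$ unit cubes by blocks of side $L_l$ separated by gaps $\Delta_l$. In each block, place a reflected level-$l$ path joining the ends of its diagonal. Join consecutive blocks by the axis-parallel segment between their facing end corners. Then

$$L_{l+1}=3L_l+2\Delta_l,\qquad\Lambda_{l+1}=3^n\Lambda_l+(3^n-1)\Delta_l,$$

which gives the size bounds.

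Suppose first that $z$ is an endpoint of the path. Let $j$ be the least level whose block at $z$ contains $y$. If $j\ge1$, then $\|y-z\|\ge L_{j-1}$. In all cases, the length from $z$ to $y$ is at most $\Lambda_j\le C(1+\|y-z\|)^n$.

For general $x,y$, take the smallest block containing both. Level $0$ is trivial, so let its level be $j+1$. Call its sub-blocks and joining segments *pieces*. They are closed cells of a product grid with spacing at least $\Delta_j$, and non-consecutive pieces are disjoint. There are three cases.

- If $x,y$ lie in distinct non-consecutive pieces, then $\|x-y\|\ge\Delta_j$, and $\Lambda_{j+1}\le C\Delta_j^{n+1/2}$.
- If they lie on one segment, the bound is immediate.
- If they lie in a segment and a block that meet at a corner $z$, then $(x-z)^T(y-z)\le0$. Both points are within $\|x-y\|$ of $z$, and the endpoint estimate applies. □

*Proof of Proposition 1.* Take a large $l$, and put $L=L_l$ and $K=10\kappa^2$.

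**The channel.** Prolong the path backwards by the ray $\{\tau e_1:\tau\le0\}$. Round each right angle, within distance $\frac14$ of its vertex, by a copy of one fixed smooth arc. Parametrize the resulting simple curve by arc length as $\Gamma(\tau)$, $\tau\le\Lambda$, with $\Gamma(\tau)=\tau e_1$ for $\tau\le-1$. Then $cL^n\le\Lambda\le CL^n$.

Only finitely many local shapes occur. Hence there is $R_0=R_0(n)\in(0,\frac14]$ such that the normal coordinates $x=\Gamma(\tau)+z$, with $z\perp\Gamma'(\tau)$, are unique for $\|z\|\le2R_0$. Their derivatives of orders $1,\dots,n+1$ are bounded, and $\nabla\tau$ is parallel to $\Gamma'(\tau)$ with norm in $[\frac12,2]$.

We widen the tube along the initial ray. Let $R$ be a fixed smooth function with $R=R_0$ for $\tau\ge-2$, $R'=-1/(4K)$ for $\tau\le-3$, and $-1/(4K)\le R'\le0$ throughout. Define

$$\Omega_0=\{\Gamma(\tau)+z:\ -L\le\tau\le\Lambda-1,\ \|z\|\le R(\tau)\},\qquad V=\frac{\|z\|^2}{R(\tau)}-R(\tau),\qquad G=KV-\tau.$$

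The larger tube $\{\tau<\Lambda,\ \|z\|<2R(\tau)\}$ contains a $c$-neighborhood of $\Omega_0$. On it, $V$ and $G$ have bounded derivatives of orders $1,\dots,n+1$. We have the orthogonal decomposition

$$\nabla V=\frac{2z}R-R'\Big(1+\frac{\|z\|^2}{R^2}\Big)\nabla\tau.$$

On $\Omega_0$ it gives $\|\nabla V\|\le3$ and $\frac14\le\|\nabla G\|\le C$. It also gives $\|\nabla V\|\ge1$ wherever $V\ge-R_0/2$.

**Trapping.** Let $x\in\Omega_0$ and $x^+=x-\eta M(\nabla G(x)+\xi)$, where $M$ is $\kappa$-conditioned and $\|\xi\|\le1/(8\kappa^2)$. Then

$$\nabla G^TM(\nabla G+\xi)\ge\frac1{32\kappa}.$$

If $V(x)\ge-R_0/2$, then also

$$\nabla V^TM(\nabla G+\xi)\ge K/\kappa-9\kappa\ge1.$$

For $\eta>0$ below a constant, Taylor's theorem yields

$$G(x^+)\le G(x),\qquad V(x^+)\le0,\qquad|\tau(x^+)-\tau(x)|\le C\eta.$$

Here, if $V(x)<-R_0/2$, the second inequality follows from the small step length.

For large $L$, the ball with center $-\frac L4e_1$ and radius $L/(100K)$ lies in $\Omega_0$, and $G\le L/3$ on it. Where $\tau\le-L/2$, we have $G\ge\frac34|\tau|-KR_0>L/3$. A sequence of such steps starting in the ball can therefore leave $\Omega_0$ only through $\tau>\Lambda-1$. This takes at least $cL^n/\eta$ steps.

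**Extension.** We claim that for $x,y\in\Omega_0$,

$$|G(x)-G(y)|\le C(1+\|x-y\|)^{n+1/2}. \tag{22}$$

On the part $\tau\ge-1$, this follows from Lemma A and $|V|\le R_0$. On the part $\tau\le-1$, the function $G$ is Lipschitz, because $\tau=x_1$ there and $(z,R)\mapsto\|z\|^2/R$ is Lipschitz on the convex cone $\|z\|\le R$.

Finally, let $x$ be in the part $\tau\le-1$ and $y$ in the other. Then $\|x\|\le2|x_1|$ and $\|x-y\|\ge|x_1|-1$. Both points are thus within $C(1+\|x-y\|)$ of $\Gamma(-1)$, which belongs to both parts. This proves (22).

Let $P_y$ be the degree-$n$ Taylor polynomial of $G$ at $y$. For $x,y\in\Omega_0$ and $0\le j\le n$,

$$\|\nabla^j(G-P_y)(x)\|\le C\|x-y\|^{n+1/2-j}. \tag{23}$$

For $\|x-y\|\le c$ this is Taylor's theorem. For larger distances it follows from (22) and the derivative bounds.

Put $\delta=\rho_0/(4nL)$, $\Omega=\delta\Omega_0\subset B_{\rho_0/2}$, and $\phi(s)=\delta^{n+1}G(s/\delta)$. On $\Omega$, the derivatives of $\phi$ of orders $0,\dots,n$ are at most $C\delta$, and (23) holds for $\phi$ with constant $C\delta^{1/2}$.

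Whitney's extension theorem [20, Chapter VI, Theorem 4] states that a jet on a closed set, with entries and remainder constants as in (23) bounded by $A$, extends to $\mathbb R^n$ with $C^{n,1/2}$ norm at most $C(n)A$. We may therefore assume $\|\phi\|_{C^{n,1/2}(\mathbb R^n)}\le C\delta^{1/2}$.

Let $\tilde\phi$ be the sum of the Littlewood–Paley pieces $\phi_j$ with $2^j\le A_0/\delta$. By (B3),

$$\|\tilde\phi\|_Y\le CA_0^{1/2},\qquad\|\nabla\tilde\phi-\nabla\phi\|_\infty\le CA_0^{1/2-n}\delta^n.$$

Fix $A_0$ so that the last bound is at most $\delta^n/(16\kappa^2)$. Then fix $c_2>0$ so that $g=c_2\tilde\phi$ satisfies $\|g\|_Y\le c_1$. With $\gamma=c_2\delta^n$, we obtain on $\Omega$

$$\|\nabla g(s)-\gamma\nabla G(s/\delta)\|\le\frac\gamma{16\kappa^2}.$$

Choose the largest $l$ for which $\gamma\ge8\epsilon$. Then $\gamma\le C\epsilon$, and (i) follows.

In the variable $x=s/\delta$, an iteration (19) with $\|\xi_k\|\le\gamma/(16\kappa^2)$ is a step of the form analyzed above, with $\eta=c_2\delta^{n-1}\to0$. The sequence stays in $\Omega$ for at least

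$$cL^n/\eta\ge c\,\delta^{1-2n}\ge c\,\epsilon^{-(2-1/n)}$$

steps. The rescaled starting ball $B'$ does not depend on $\epsilon$, since $\delta L$ is constant. □

## C Proof of Proposition 2

We use Yomdin's theorem for polynomials [23], [24, Chapter 1]. If $P$ has degree at most $d$ and $\Pi\subset\mathbb R^n$ is a cube of side $\ell$, then

$$P(\{x\in\Pi:\ \|\nabla P(x)\|\le\gamma\})$$

can be covered by $C(n,d)$ intervals of length $\gamma\ell$.

We may assume $J\ge1$. Then $\gamma\le C$ and $N_\gamma\ge c$. Let $Z=\{z_1,\dots,z_J\}$. The values of $f$ on $Z$ are $\eta^2/2$-separated.

**The partition.** Fix an integer $\nu\ge\max\{n+1,n/\alpha\}$. For a dyadic subcube $\Pi$ of $[-\rho,\rho]^n$, with center $x_\Pi$ and side $\ell$, put

$$\pi_i(\Pi)=\big(1+\|p_i-x_\Pi\|/\ell\big)^{-1}.$$

Call $\Pi$ *light* if $\frac1N\sum_i\pi_i^\nu\le c_3\gamma$, and *heavy* otherwise. The small constant $c_3$ is fixed below.

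Over the cubes of one size, $\sum_\Pi\pi_i(\Pi)^\nu\le C$, so at most $C/\gamma$ of them are heavy. A heavy cube also has $\pi_i^\nu>c_3\gamma$ for some $i$, so at most $CN\gamma^{-n/\nu}$ are heavy. Each size thus has at most $CN_\gamma$ heavy cubes.

Starting from $[-\rho,\rho]^n$, subdivide each heavy cube whose side exceeds $\eta^2$. The final partition has at most $CN_\gamma$ heavy cubes. Each contains at most $C$ points of $Z$, since $f$ is $C$-Lipschitz there. The number $k_\ell$ of light cubes of side $\ell$ in the partition satisfies

$$k_\ell\le C\min\{\ell^{-n},N_\gamma\}. \tag{24}$$

**One light cube.** Call $p_i$ *far* if $\|p_i-x_\Pi\|\ge n\ell$, and *near* otherwise. Replace $d_i$ by its Taylor polynomial of degree $\nu$ at $x_\Pi$ if $p_i$ is far, and by the constant $d_i(x_\Pi)$ if it is near. On $\Pi$, this changes its gradient by at most $C\pi_i^\nu$ and its value by at most $C\ell\pi_i^\nu$.

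Substitution in (2) gives a polynomial $P$ of degree at most $2\nu$ with

$$\|\nabla f-\nabla P\|\le C\gamma,\qquad|f-P|\le C\gamma\ell\qquad\text{on }\Pi.$$

By Yomdin's theorem, $f(Z\cap\Pi)$ is covered by $C$ intervals of length $C\gamma\ell$. Hence

$$\#(Z\cap\Pi)\le C(1+\gamma\ell/\eta^2). \tag{25}$$

When $\|\nabla f\|\ge\gamma$ on $Z$, there is a second bound. Put $\bar\pi=\frac1N\sum_i\pi_i$. Treating near and far sensors separately gives, for $s\in\Pi$ and $0<\theta\le1$,

$$\omega(s,\theta\ell)\le(1+n)^\nu c_3\gamma+4\theta\bar\pi.$$

Take $\theta=\min\{1,c_3\gamma/\bar\pi\}$, and fix $c_3$ so that $C_0((1+n)^\nu+4)c_3\le\frac12$. Lemma 2 gives $\mathcal G^2\ge\theta\ell\gamma/2$ on $Z\cap\Pi$. The values of $f$ on this set are therefore $\theta\ell\gamma/4$-separated, and

$$\#(Z\cap\Pi)\le C(1+\bar\pi/\gamma). \tag{26}$$

**Summation.** Among cubes of one size, the $j$-th nearest to $p_i$ has $\pi_i\le Cj^{-1/n}$. The sum of $\bar\pi$ over $k_\ell$ such cubes is thus at most $Ck_\ell^{1-1/n}$. By (24)–(26), the light cubes of side $\ell$ contain at most

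$$CN_\gamma+C\min\big\{k_\ell\gamma\ell/\eta^2,\ k_\ell^{1-1/n}/\gamma\big\} \tag{27}$$

points of $Z$. If $\gamma=\eta$, then (27) follows from (25) alone, because $k_\ell\ell\le Ck_\ell^{1-1/n}$.

Put $\ell_*=N_\gamma^{-1/n}$ and $J_*=N_\gamma^{1-1/n}/\gamma$. We sum the minimum in (27) over three ranges, using (24).

- For $\ell\ge\ell_*$, it is at most $C\ell^{1-n}/\gamma$. These terms sum to at most $CJ_*$, since $n\ge2$.
- For $\ell\le\ell_*(\eta/\gamma)^2$, it is at most $CN_\gamma\gamma\ell/\eta^2$. These terms also sum to at most $CJ_*$.
- There are at most $C\log(2\gamma/\eta)$ remaining sizes, and each contributes at most $CJ_*$.

Finally, the total number of sizes is at most $C\log(2/\eta)\le C\gamma^{-1/2}\log(2\gamma/\eta)$, while $N_\gamma\le CN_\gamma^{1-1/n}\gamma^{-1/2}$. The terms $CN_\gamma$, including the contribution of the heavy cubes, therefore sum to at most $CJ_*\log(2\gamma/\eta)$. □

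## References

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566.

[2] J. S. Abel and J. W. Chaffee. Existence and uniqueness of GPS solutions. *IEEE Transactions on Aerospace and Electronic Systems*, 27(6):952–956, 1991.

[3] H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[4] A. Beck and D. Pan. On the solution of the GPS localization and circle fitting problems. *SIAM Journal on Optimization*, 22(1):108–134, 2012.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[6] A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42(1):1–6, 2014.

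[7] A. Beck, M. Teboulle, and Z. Chikishev. Iterative minimization schemes for solving the single source localization problem. *SIAM Journal on Optimization*, 19(3):1397–1416, 2008.

[8] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[9] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

[10] J. Bourgain, M. V. Korobkov, and J. Kristensen. On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. *Journal für die reine und angewandte Mathematik*, 700:93–112, 2015.

[11] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

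[13] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.

[14] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[15] E. Gur, A. Amar, and S. Sabach. A dual-based first-order algorithm for ToA asynchronous localization and synchronization. Manuscript, March 5, 2024.

[16] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[17] H. Liu, Y.-M. Pun, and A. M.-C. So. Local strong convexity of maximum-likelihood TDOA-based source localization and its algorithmic implications. In *IEEE CAMSAP*, 2017.

[18] Y.-M. Pun and A. M.-C. So. Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements. arXiv:2112.11045.

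[19] T. Rotaru, P. Patrinos, and F. Glineur. Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent. *Proceedings of Machine Learning Research*, 258:4114–4122, 2025.

[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[21] H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

[22] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1(4):514–517, 1935.

[23] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

[24] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
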